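# A Two-Term Recurrence for Linear Partial Orders in the Mallows Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic inference task over a ranking distribution is to compute the probability that given pairwise comparisons hold. For the Mallows model, a theorem of Kenig and Kimelfeld states that this takes polynomial time when the comparisons form a linear partial order. The existing arguments generate the ranking by repeated insertion and follow the changing positions of its items. We give a short, self-contained proof that needs neither the insertion process nor a table of positions. It uses one property of the model, the effect of exchanging two items that are adjacent in the reference ranking. The result is a triangular table in which each entry is computed from at most two others.

## 1 Introduction

Preference data are usually incomplete. A voter or a customer compares a few alternatives and says nothing about the rest. To evaluate such evidence under a statistical model, one must add up the probabilities of all the rankings that agree with it. For the *Mallows model* [Mallows, 1957], this is intractable in general [Lu and Boutilier, 2014].

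Kenig and Kimelfeld [2016, Theorem 2] identified a tractable case, the *linear partial orders*, whose comparisons follow one another along the reference ranking without overlapping. They encode the *Repeated Insertion Model* (RIM) [Doignon *et al.*, 2004] as a Bayesian network, illustrate the construction on a chain, and defer the proof. Kenig *et al.* [2018] later gave a dynamic program over RIM that is polynomial for partial orders of bounded *cover width*. On a linear partial order, it needs to follow the position of only one item at a time. This specialization is the simplest earlier proof that we know.

Our proof starts instead from the exchange property that Gnedin and Olshanski [2010] call *$q$-exchangeability*. We apply it to the best-ranked item in a block of consecutive items. The distribution of this item is known, and Désir *et al.* [2016, Theorem 3.1] use it to compute choice probabilities. Independence statements for blocks are also standard (see, e.g., [He, 2020]). For a chain on consecutive items, these facts give a product formula, the simplest case of the hook formula of Björner and Wachs [1989].

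The difficulty comes from the items that lie between compared items but are not themselves mentioned in the evidence. We show that such an item can be handled by either shifting a block or enlarging it. We have not found this step in earlier work.

**Contributions.**

1. We prove the theorem of Kenig and Kimelfeld directly from the definition of the model. No cited result is used in the proof.
2. We obtain an explicit two-term recurrence that takes $O(m^2)$ arithmetic operations for $m$ items. It covers ascending and descending evidence at once, as well as any mixture of the two directions.

**Roadmap.** Section 2 fixes the notation, and Section 3 proves the one lemma we need. Section 4 derives the recurrence and the theorem, and compares the proof with the insertion argument. Section 5 summarizes.

## 2 Preliminaries

### 2.1 The Mallows Model

**Basic notation.** We name each item by its index in the reference ranking $\sigma=\sigma_1,\dots,\sigma_m$, so the items are $1,\dots,m$. We write $i\succ j$, and say that $i$ *beats* $j$, if $i$ is ranked above $j$. An *inversion* of a ranking $r$ is a pair $i<j$ with $j\succ i$, and $d(r)$ is the number of inversions.

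**The distribution.** For a dispersion parameter $\phi\in(0,1]$, the Mallows model gives each ranking $r$ a probability $P(r)$ proportional to $\phi^{d(r)}$. For a set $\xi$ of comparisons, $P(\xi)$ is the probability that all of them hold. We assume that $\xi$ is nonempty and acyclic, since otherwise $P(\xi)$ is $1$ or $0$.

### 2.2 Linear Partial Orders

The set $\xi=\{i_1\succ i_2,\ i_3\succ i_4,\ \dots,\ i_{n-1}\succ i_n\}$ is a *linear partial order* if either

$$i_1<i_2\le i_3<i_4\le\cdots\le i_{n-1}<i_n \qquad\text{(ascending)}$$

or

$$i_1>i_2\ge i_3>i_4\ge\cdots\ge i_{n-1}>i_n \qquad\text{(descending).}$$

Call an item *marked* if it occurs in $\xi$, and *free* otherwise. We use only the following property, which clearly holds in both cases:

$(*)$ If $\xi$ compares two items $i<j$, then all of $i+1,\dots,j-1$ are free.

## 3 Blocks and Their Leaders

**Definition 1 (Leader).** A *block* is a set $B=\{t-k,\dots,t\}$ of consecutive items, where $0\le k<t\le m$. Its *leader* is the item of $B$ that beats all the others in $B$.

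**Lemma 1.** *The leader $H$ of $B=\{t-k,\dots,t\}$ is independent of the vector of positions of the items outside $B$, and $P(H=i)$ is proportional to $\phi^i$ for $i\in B$. In particular, $P(H=t)$ equals*

$$w_k:=\frac{\phi^k}{1+\phi+\cdots+\phi^k}.$$

*Proof.* Condition on the positions of all items outside $B$, and let $i,i+1\in B$. Exchanging the items $i$ and $i+1$ maps the rankings with $H=i$ bijectively onto those with $H=i+1$. The exchange makes the pair $i,i+1$ an inversion. It preserves the number of other inversions, because every other item is smaller than both or larger than both. So $H=i+1$ is $\phi$ times as likely as $H=i$, whichever positions we conditioned on. $\square$

## 4 A Recurrence for Linear Partial Orders

The smallest instance with a free item already shows the idea.

**Example 1.** Let $m=3$ and $\xi=\{3\succ1\}$. Each of the events $3\succ1$ and $3\succ2$ consists of the rankings that start with $3$, together with one more ranking. The extra rankings are $231$ and $132$, respectively, and the first is $\phi$ times as likely as the second. Hence

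$$P(3\succ1)=\phi\,P(3\succ 2)+(1-\phi)\,P(3\text{ beats }1\text{ and }2)=\phi\,w_1+(1-\phi)\,w_2 .$$

The block $\{1\}$ that item $3$ must beat has been shifted to $\{2\}$ in the first term, and enlarged to $\{1,2\}$ in the second.

Now let $\xi$ satisfy $(*)$, and let $\ell$ be the largest marked item. Write $\xi_t$ for the event that all comparisons of $\xi$ among the items $t,\dots,m$ hold.

**Definition 2 (The table).** For $0\le k<t\le\ell$, let $F_t(k)$ be the probability that $\xi_t$ holds and the smallest marked item in $\{t,\dots,m\}$ beats each of the $k$ items $t-k,\dots,t-1$.

By definition $F_t(0)=P(\xi_t)$, and Lemma 1 gives the last row. Thus

$$P(\xi)=F_1(0),\qquad F_\ell(k)=w_k. \tag{1}$$

**Proposition 1.** *Let $0\le k<t<\ell$, and let $b$ be the smallest marked item larger than $t$. If $t$ is free, then*

$$F_t(k)=\phi^k\,F_{t+1}(k)+(1-\phi^k)\,F_{t+1}(k+1). \tag{2}$$

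*If $t$ is marked, then*

$$F_t(k)=w_k\cdot\begin{cases}F_{t+1}(k+1)&\text{if }\xi\text{ contains } b\succ t,\\ F_{t+1}(0)-F_{t+1}(k+1)&\text{if }\xi\text{ contains } t\succ b,\\ F_{t+1}(0)&\text{otherwise.}\end{cases} \tag{3}$$

*Proof.* Let $H$ be the leader of $B=\{t-k,\dots,t\}$, and let $N$ be the number of items of $B$ that beat $b$. The positions of the items outside $B$ determine whether $\xi_{t+1}$ holds. They also determine $N$, since $B$ fills the remaining positions. By Lemma 1, $H$ is independent of the pair $(\xi_{t+1},N)$. Note that $P(\xi_{t+1},\,N=0)=F_{t+1}(k+1)$.

*Suppose that $t$ is free,* so that $\xi_t=\xi_{t+1}$. For $i\in B$, the item $b$ beats all of $B\setminus\{i\}$ exactly when $N=0$, or $N=1$ and $H=i$. Taking $i=t$ and $i=t-k$ gives

$$\begin{aligned}F_t(k)-F_{t+1}(k+1)&=P(\xi_{t+1},\,N=1)\,P(H=t),\\ F_{t+1}(k)-F_{t+1}(k+1)&=P(\xi_{t+1},\,N=1)\,P(H=t-k).\end{aligned}$$

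By Lemma 1, the first line is $\phi^k$ times the second. This is (2).

*Suppose that $t$ is marked,* so that $F_t(k)=P(\xi_t,\,H=t)$. By $(*)$, the only comparison that $\xi_t$ can add to $\xi_{t+1}$ is one between $t$ and $b$. When $H=t$, the comparison $b\succ t$ means $N=0$, and $t\succ b$ means $N\ne0$. Factoring out $P(H=t)=w_k$ gives (3). $\square$

**Theorem 1** ([Kenig and Kimelfeld, 2016, Theorem 2])**.** *Given a Mallows model on $m$ items and an ascending or descending linear partial order $\xi$, one can compute $P(\xi)$ in polynomial time. More precisely, for every $\xi$ satisfying $(*)$, $O(m^2)$ arithmetic operations suffice. For rational $\phi$, the exact computation takes a number of bit operations polynomial in $m$ and the length of $\phi$.*

*Proof.* Compute $\phi^k$ and $w_k$ for all $k<m$. Starting from the row $F_\ell$ in (1), fill in the rows $F_{\ell-1},\dots,F_1$ by (2) and (3), and return $F_1(0)$. There are $O(m^2)$ entries, and each takes $O(1)$ operations.

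For the bit complexity, let $\phi=u/v$ with integers $1\le u\le v$, and put $M=\binom m2$. Then $P(r)$ is proportional to the integer $u^{d(r)}v^{M-d(r)}$, so the probability of any event is a ratio of integers bounded by $m!\,v^M$. All table entries and all $w_k$ are such probabilities. In lowest terms they therefore have polynomial length, as do the powers $\phi^k$. $\square$

**Example 2.** Let $m=4$ and $\xi=\{4\succ3,\ 3\succ1\}$, so that only item $2$ is free. Since $w_0=1$,

$$\begin{aligned}P(\xi)=F_1(0)=F_2(1)&=\phi\,F_3(1)+(1-\phi)\,F_3(2)\\&=\phi\,w_1w_2+(1-\phi)\,w_2w_3\\&=\frac{\phi^4+2\phi^5+\phi^6}{(1+\phi)(1+\phi+\phi^2)(1+\phi+\phi^2+\phi^3)}.\end{aligned}$$

This agrees with enumeration. The consistent rankings are $2431$, $4231$, $4312$ and $4321$, which have $4$, $5$, $5$ and $6$ inversions, and the denominator is the Mallows normalization constant.

**Comparison with the insertion argument.** Even when Bayesian networks and cover width are stripped away, the earlier proof has three steps.

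1. It replaces the Mallows distribution by a process of independent insertions, which rests on the representation theorem of Doignon *et al.* [2004]. Here the single exchange in Lemma 1 suffices, and the normalization constant is never needed.
2. It follows the latest marked item through the intermediate rankings. The transition probabilities are partial sums of insertion probabilities, and they depend on both the time and the position. Here there is only one random ranking, and the coefficients are $\phi^k$ and $1-\phi^k$.
3. At each marked item it passes from one tracked item to the next, summing over the admissible old positions for every new position. Here that sum is replaced by one multiplication and at most one subtraction.

The gain lies in the proof and in the form of the recurrence. With prefix sums, the insertion algorithm can also be run in $O(m^2)$ operations. It also handles mixed directions, and it allows arbitrary insertion probabilities, whereas our argument uses the Mallows weights.

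## 5 Conclusions

The tractability of linear partial orders follows from one fact: the leader of a block has a truncated geometric distribution, independently of where the other items are ranked. Asking the next marked item to beat a whole block turns this fact into a recurrence, in which a marked item contributes a factor $w_k$ and a free item shifts or enlarges the block. It would be interesting to know which other families of partial orders admit a recurrence of this kind.
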